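# VC-Dimension with a Margin for Classifiers Built from Polynomial Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers on $\mathbb R^d$ that evaluate $s$ real polynomials of degree at most $p$ and apply a rule to the $s$ values. The sign of one polynomial already has VC-dimension of order $d^p$. Suppose that the data lie in the Euclidean unit ball, at distance $\gamma$ from the decision boundary. We show that for fixed $p,s,\gamma$ the VC-dimension falls to $O(d^{p-1})$ for every fixed semialgebraic, or more generally o-minimal, family of rules. The coefficients are unrestricted, and the exponent $p-1$ cannot be improved.

The bound comes from a dimension-free theorem valid in every norm. A polynomial map of fixed degree factors through polynomially many bounded polynomials, in such a way that small errors in their values usually amount to a small move of the input. We also show that inflated polynomials of degree $p\ge4$ admit no such saving: they shatter $\Omega(d^{p+1})$ points with a margin depending only on $p$.

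# Chapter 1. Introduction

The standard way to bound the VC-dimension of a complicated range space is to count its parameters and the operations needed to decide membership [3], [11]. This circuit argument is used in [22] to study inflated polynomials and semialgebraic sets, with the aim of learning polynomial boundaries that have a margin. However, a parameter count cannot detect any benefit from the margin. For half-spaces the benefit is large, since a margin $\gamma$ replaces $d+1$ by $O(1/\gamma^2)$ [21].

For a half-space, distance from the boundary is the value of a normalized linear function. A general semialgebraic set has no such description. Its polynomials may have coefficients on many scales, or may nearly satisfy an algebraic relation. The label may then depend on an arbitrarily small difference between their values, even far from the boundary.

We overcome this difficulty for all rules at once. Let $\mathcal H_d$ be the class obtained by applying rules from an arbitrary family to $s$ polynomials of degree at most $p$ in $d$ variables. For data in the Euclidean unit ball and $0<\gamma\le1$, we prove that its VC-dimension with margin $\gamma$ is at most

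$$\max\left\{10\,\mathrm{VCdim}(\mathcal H_M),\ \ (2s/\gamma)^{C}d^{\,p-1}\right\}.$$

Here $C$ depends only on $p$, and $M\le(2s)^C$. The first term does not involve $d$, and the second does not involve the rules. Any existing method may therefore be applied in dimension $M$ in place of dimension $d$. The theorem holds in other norms with a factor for the type 2 constant. For the $\ell_\infty$ margins used in adversarial learning, that factor is $O(\log d)$.

The dependence on $d$ is optimal in the Euclidean norm. We do not claim that the exponents of $s$ and $\gamma$ are optimal, and we do not address running time.

Chapter 2 collects definitions and earlier results. Chapter 3 contains the theorems and their proofs. Chapter 4 applies them to semialgebraic sets, circuits, and Gaussian mixtures.

# Chapter 2. Background, Definitions, and Prior Work

## 2.1 Definitions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $K$, and write $B(x,\gamma)=x+\gamma K$. Euclidean length is written $|\cdot|$. A *form* is a homogeneous polynomial, possibly zero. The letter $C$ denotes a constant that depends only on $p$ and may change between occurrences.

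**Definition 1 (Polynomial Pullbacks).** Let $\mathcal F$ be any family of subsets of $\mathbb R^s$, which we call *rules*. For $p\ge1$, put

$$\mathcal H_d=\{P^{-1}(F)\mid F\in\mathcal F,\ P:\mathbb R^d\to\mathbb R^s\text{ a polynomial map of degree at most }p\}.$$

For example, if $F$ is a Boolean combination of sign conditions on the coordinates, then $P^{-1}(F)$ is a semialgebraic set defined by $s$ polynomials.

**Definition 2 (VC-Dimension with a Margin).** Points $x_1,\dots,x_n\in K$ are *$\gamma$-shattered* by $\mathcal H$ if, for every $S\subseteq\{1,\dots,n\}$, some $H\in\mathcal H$ contains $B(x_i,\gamma)$ for $i\in S$ and is disjoint from $B(x_i,\gamma)$ for $i\notin S$. The supremum of such $n$ is $\mathrm{VC}_\gamma(\mathcal H)$.

This quantity appears in [19] and [4]. Taking $\gamma=0$ and allowing arbitrary points gives the ordinary VC-dimension, written $\mathrm{VCdim}$.

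**Definition 3 (Type 2 Constant).** Let $T\ge1$ be the least number such that $\mathbb E\|\sum g_ix_i\|^2\le T^2\sum\|x_i\|^2$ for all finite sequences $x_i$, where the $g_i$ are independent standard Gaussians.

The Euclidean norm has $T=1$. One has $T^2=O(q)$ for $\ell_q$ with $2\le q<\infty$, and $T^2=O(\log 2d)$ for $\ell_\infty$ [18].

**Definition 4 (Inflated Polynomials [22]).** The family $\mathcal M_p$ consists of the Minkowski sums, in $\mathbb R^{d+1}$, of a closed Euclidean ball centered at the origin with the graph of a $d$-variate polynomial of degree at most $p$.

## 2.2 Sample Complexity

**Theorem 1 (Learning with a Margin [1], [4]).** Suppose that labeled points are drawn from a distribution on $K\times\{0,1\}$, and that some member of $\mathcal H$ almost surely gives the correct label to all of $B(x,\gamma)$. There is a learner, possibly improper, that has error at most $\varepsilon$ with probability $1-\zeta$ after

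$$\tilde O\!\left(\frac{\mathrm{VC}_\gamma(\mathcal H)+\log(1/\zeta)}{\varepsilon}\right)$$

examples. The notation hides logarithmic factors.

## 2.3 Methods of Bounding VC-Dimension

**Theorem 2 (Sauer–Shelah [3]).** A class of VC-dimension $v$ induces at most $\sum_{j\le v}\binom nj$ labelings of $n$ points.

We use this with the entropy estimates

$$\sum_{j\le n/10}\binom nj\le2^{0.47n},\qquad \sum_{j\le n/100}\binom nj\le2^{0.081n}.\tag{1}$$

**Theorem 3 (Circuit Argument [11], [3, Theorem 8.4]).** Suppose that ranges are specified by $k$ real parameters, and that membership is decided with at most $\ell$ simple operations, meaning arithmetic operations, comparisons, and output. Then the VC-dimension is at most $4k(\ell+2)$.

Every coefficient of a variable polynomial counts toward $k$.

**Theorem 4 (Definable Families [10, Chapter 5]).** A family definable in an o-minimal expansion of the real field has finite VC-dimension.

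This includes every family given by one first-order formula in arithmetic, order, and the exponential function [23].

## 2.4 Results from Convexity and Approximation

We need three classical facts.

- **Markov's inequality.** A polynomial $g$ of degree at most $\Delta$ satisfies $\max_{[0,1]}|g'|\le2\Delta^2\max_{[0,1]}|g|$.
- **John's theorem [5].** In suitable linear coordinates, $|x|^2\le d$ on $K$, and some random vector $\xi\in K$ satisfies $\mathbb E\,\xi\xi^{\mathsf T}=I$.
- **Sudakov's inequality [18].** A bounded set $A\subset\mathbb R^n$ can be covered by $\exp(O(w^2/r^2))$ Euclidean balls of radius $r$, where $w=\mathbb E\sup_{a\in A}\sum g_ia_i$.

**Lemma 1 (Derivative Bound).** Let $f$ be a polynomial of degree at most $\Delta$, bounded by $1$ on the unit ball of a normed space. On that ball, any derivative of order $j$ along directions of norm at most $1$ is bounded by $(4\Delta^2)^j$.

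*Proof.* Let $v,x$ be in the ball. Apply Markov's inequality on the segments from $v$ to $x$ and from $v$ to $0$. Since $x=(x-v)-(0-v)$, we obtain $|\partial_xf(v)|\le4\Delta^2$. Now iterate. ∎

## 2.5 Prior Work on Margins and Decompositions

Dimension-free margin bounds are known for half-spaces [21], [14], polyhedra with few facets [13], and balls [15]. For general semialgebraic sets of degree $p\ge2$, we know of no published bound below the margin-free order $d^p$.

A factor of $d$ also appears in the law of robustness [6], [7], which concerns Lipschitz functions fitted to random data. Our data are arbitrary, and our rules need not be continuous. The lower bound in Section 3.5 uses a sum of rank-one tensors, as in [6].

Rewriting polynomials through better behaved ones is the method of Schmidt [20] and of Ananyan and Hochster [2]. Lampert and Ziegler [17] give an algebraic version with polynomial bounds. The closest analytic results are the decompositions of Kane [16] and of Diakonikolas, Kane, Kontonis, Liu, and Zarifis [9]. Those are approximate and refer to Gaussian measure. We need an exact factorization that works near every point of the ball.

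Our proof borrows three ideas:

- Differentiating a rational identity produces a decomposition into products, as in Cohen and Moshkovitz [8].
- A minor of maximal size controls Cramer's rule, as in [12].
- At a random point, a polynomial is seldom much smaller than its derivatives, as in [16].

# Chapter 3. Main Results

## 3.1 Problem Statement

**Problem 1.** Fix the rules $\mathcal F$, the degree $p$, and the margin $\gamma$. How quickly can $\mathrm{VC}_\gamma(\mathcal H_d)$ grow with $d$?

Our answer rests on the following theorem, which does not mention the rules.

**Theorem 5 (Stable Factorization).** For every $p\ge1$ there is an integer $C_0$ with the following property. Let $P:\mathbb R^d\to\mathbb R^s$ have degree at most $p$, let $\mathbb R^d$ carry any norm, and put $M=(2s)^{C_0}$. Then

$$P=\psi\circ U,$$

where $U_1,\dots,U_M$ are forms of degree at most $p$ bounded by $1$ on $K$, and $\psi:\mathbb R^M\to\mathbb R^s$ is a polynomial map of degree at most $p$.

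Moreover, let $\gamma,\eta\in(0,1]$ and put

$$\delta=\gamma^{1+p(p-1)/2}\left(\frac{\eta}{2s}\right)^{C_0}.$$

There is a random vector $u\in\gamma K$ such that, for each $x\in K$, the following holds with probability at least $1-\eta$:

$$\psi(y)\in P(B(x,\gamma))\quad\text{for all }y\text{ with }\max_j|y_j-U_j(x+u)|\le\delta.\tag{2}$$

We call the $U_j$ *features*. The coefficients of $\psi$ can be arbitrarily large. Even so, rounding the features produces an exact value of $P$ at a nearby input.

**Theorem 6 (Upper Bound).** For every family of rules, every norm, and every $\gamma\in(0,1]$, with $M$ as in Theorem 5,

$$\mathrm{VC}_\gamma(\mathcal H_d)\le\max\left\{10\,\mathrm{VCdim}(\mathcal H_M),\ \ \frac{(2s)^C\,T^2\,d^{\,p-1}}{\gamma^{\,p^2-p+2}}\right\}.$$

## 3.2 Our Approach

Normalizing the coordinates of $P$ is not enough. Consider

$$P=(f^2+\varepsilon R_1,\ fg+\varepsilon R_2,\ g^2+\varepsilon R_3)$$

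with the rule $y_1y_3>y_2^2$. The image of $P$ lies in a thin layer around a cone. As $\varepsilon\to0$, no fixed accuracy in the values of $P$ determines the label. We must instead round $f$ and $g$ before multiplying them.

In general, we split the top-degree part of $P$ into products of lower-degree forms and a remainder. The remainder takes values in an ellipsoid. We then show that, at most nearby points, the derivative of $P$ reaches every direction of that same ellipsoid, whatever the lower-degree terms are. An error in the remainder can therefore be absorbed by moving the input. Repeating this for each degree gives Theorem 5, and counting the rounded features gives Theorem 6.

## 3.3 Proof of the Stable Factorization

### 3.3.1 Two Lemmas on Polynomial Matrices

A minor of size zero is understood to equal $1$.

**Lemma 2 (Cramer's Rule).** Let $A(t)$ be a matrix of polynomials, with finitely many columns and any set of rows, whose rank is everywhere at most $r$. Let $f$ be an $r\times r$ minor on rows $b_1,\dots,b_r$, with $f(t_0)\ne0$. Let $f_{i,b}$ be that minor with row $b_i$ replaced by row $b$. For every vector $c$ there is a smooth vector $c(t)$ near $t_0$, with $c(t_0)=c$, such that for every row $b$,

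$$(A(t)c(t))_b=\sum_{i=1}^r\frac{f_{i,b}(t)}{f(t)}\,(A(t_0)c)_{b_i}.\tag{3}$$

*Proof.* The submatrix defining $f$ is invertible near $t_0$. Adjust the coordinates of $c$ in its columns so that the entries $(A(t)c(t))_{b_i}$ stay constant. The rows $b_1,\dots,b_r$ span the row space. By Cramer's rule, the coefficients of row $b$ in this basis are $f_{i,b}/f$. ∎

We will differentiate (3) using the following consequence of the quotient rule. Fix $j\le p$ directions. Suppose that at $t_0$ every derivative of $f$ and $g$ along $i$ of these directions, $0\le i\le j$, has absolute value at most $3L^i|f(t_0)|$. Then the derivative along all $j$ directions satisfies

$$|\partial(g/f)(t_0)|\le CL^j.\tag{4}$$

**Lemma 3 (Typical Points).** Let $\Omega$ be a nonzero polynomial map from $\mathbb R^m$ to a Euclidean space, of degree at most $\Delta$, where $\Delta\ge1$. Let $t$ be uniform in $[-1,1]^m$. With probability at least $1-\eta$, we have $\Omega(t)\neq0$ and

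$$|\Omega(t')-\Omega(t)|\le\tfrac12|\Omega(t)|\quad\text{whenever}\quad|t'-t|\le\frac{\eta}{6m^2\Delta^3}.$$

*Proof.* Let $g$ be a real univariate polynomial of degree at most $\Delta$. If $|g'(\tau)|>L|g(\tau)|$, then $\tau$ is within $\Delta/L$ of a complex root. For uniform $\tau\in[-1,1]$ this has probability at most $\Delta^2/L$.

For vector-valued $g$, the probability is at most $2\Delta^2/L$. To see this, take the inner product with a standard Gaussian vector. Wherever the vector inequality holds, the scalar inequality holds with probability at least $1/2$. Indeed, if centered jointly Gaussian variables satisfy $\operatorname{Var}X>\operatorname{Var}Y$, then $X-Y$ and $X+Y$ are positively correlated, so $\Pr(|X|>|Y|)\ge1/2$.

Let $\Omega_j$ be the array of all ordered partial derivatives of $\Omega$ of order $j$. Put $L=2m\Delta^3/\eta$. Apply the vector bound to each $\Omega_j$ with $j<\Delta$, in each of the $m$ variables. With probability at least $1-\eta$,

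$$|\Omega_{j+1}(t)|\le\sqrt m\,L\,|\Omega_j(t)|\quad\text{for all }j.$$

Taylor's formula then gives

$$|\Omega(t')-\Omega(t)|\le\left(e^{\sqrt mL|t'-t|}-1\right)|\Omega(t)|.$$

In the stated ball the exponent is at most $1/3$, and $e^{1/3}-1<1/2$. Finally, $\Omega(t)\ne0$ almost surely. ∎

### 3.3.2 Removing the Top Degree

Let $P:\mathbb R^d\to\mathbb R^s$ have degree at most $q$, where $1\le q\le p$. For $\lambda\in\mathbb R^s$ define the multilinear form

$$G_\lambda(x_1,\dots,x_q)=\partial_{x_1}\cdots\partial_{x_q}\langle\lambda,P\rangle.$$

The degree $q$ part of $\langle\lambda,P\rangle$ is $G_\lambda(x,\dots,x)/q!$. We write $G_k$ when $\lambda$ is the $k$th standard basis vector.

Put $\kappa=2qs$ and $\mathcal I=\{1,\dots,\kappa\}^{q-1}$. When $q=1$, this set has one element, the empty tuple. An *array* $v$ consists of vectors $v_{l,a}\in\mathbb R^d$ for $1\le l<q$ and $1\le a\le\kappa$. For $\alpha\in\mathcal I$, write $v_\alpha=(v_{1,\alpha_1},\dots,v_{q-1,\alpha_{q-1}})$.

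Let $W(v)$ be the matrix with entry $G_k(v_\alpha,b)$ in row $b\in K$ and column $(k,\alpha)$. For $c=(c_\alpha)_{\alpha\in\mathcal I}$ with $c_\alpha\in\mathbb R^s$, we have

$$(W(v)c)_b=\sum_\alpha G_{c_\alpha}(v_\alpha,b).$$

Let $r\le s\kappa^{q-1}$ be the largest rank of any $W(v)$. Choose $r$ columns, rows $b_1,\dots,b_r\in K$, and an array $v^*$ of vectors in $K$ that maximize the absolute value of the resulting minor. The maximum exists by compactness, and it is positive because scaling $v$ does not change the rank. Define

$$N(c)=\Big(\sum_{i=1}^r(W(v^*)c)_{b_i}^2\Big)^{1/2}.$$

**Lemma 4 (One Degree).** There is a decomposition

$$P=EU+\chi\circ P'$$

with the following properties.

1. $U$ consists of $s$ forms of degree $q$, each bounded by $1$ on $K$.
2. $E$ is an $s\times s$ matrix, and $|E^{\mathsf T}c_\alpha|\le(2s)^CN(c)$ for all $c$ and $\alpha$.
3. $P'$ is a polynomial map of degree at most $q-1$ with at most $(2s)^C$ coordinates.
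4. If $\deg P_k<q$, then row $k$ of $E$ is zero and $\chi_k$ selects a coordinate of $P'$ equal to $P_k$. Otherwise, $\chi_k$ adds one coordinate of $P'$ to a linear combination of products of two coordinates whose degrees sum to $q$.

*Proof.* In this proof, a *product* means a product of two forms of positive degrees summing to $q$.

Fix $c$ and $\alpha$, and apply Lemma 2 to $W$ at $v^*$ with the chosen minor $f$. Take $x\in K$ and use the row $b=x$ in (3). Differentiate at $v^*$, once in each of the $q-1$ variables $v_{l,\alpha_l}$, always in direction $x$.

By maximality, $f$ and every $f_{i,x}$ are bounded by $|f(v^*)|$ on arrays of vectors in $K$. These arrays form the unit ball of a norm, and the minors have degree at most $r(q-1)$. By Lemma 1 and (4), the derivative of the right side has absolute value at most $(2s)^CN(c)$.

The left side is

$$\sum_{k,\beta}c_{k,\beta}(v)\,G_k(v_\beta,x),$$

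where $c(v)$ does not depend on $x$. Expand by the product rule. When all derivatives fall on the second factor, only $\beta=\alpha$ survives, and the sum is $G_{c_\alpha}(x,\dots,x)$. In any other term, $j\ge1$ derivatives fall on the first factor. That term is a form of degree $j$ in $x$ times a form of degree $q-j\ge1$.

Thus $G_{c_\alpha}(x,\dots,x)$ is a sum of at most $2^{q-1}s\kappa^{q-1}$ products and a form of degree $q$ bounded by $(2s)^CN(c)$ on $K$.

Now define

$$\nu(\lambda)^2=\min\Big\{\sum_{\alpha\in\mathcal I}N(c^{(\alpha)})^2\ \Big|\ \sum_{\alpha\in\mathcal I}c^{(\alpha)}_\alpha=\lambda\Big\},$$

where each $\alpha$ has its own vector $c^{(\alpha)}$. This minimizes a positive semidefinite quadratic form under a linear constraint. Hence the minimum is attained and $\nu^2$ is itself such a form. We also have $\nu(c_\alpha)\le N(c)$.

Adding the decompositions for the vectors $c^{(\alpha)}$ gives a number $\Lambda\le(2s)^C$ with the following property. The degree $q$ part of each $\langle\lambda,P\rangle$ is a sum of at most $(2s)^C$ products and a remainder bounded by $\Lambda\nu(\lambda)$ on $K$.

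Choose an orthonormal basis $\lambda_1,\dots,\lambda_s$ that diagonalizes $\nu^2$. Write the remainder for $\lambda_j$ as $\Lambda\nu(\lambda_j)U_j$, taking $U_j=0$ if $\nu(\lambda_j)=0$. Let column $j$ of $E$ be $\Lambda\nu(\lambda_j)\lambda_j$. Then $|E^{\mathsf T}\lambda|=\Lambda\nu(\lambda)$, which proves properties 1 and 2.

Let $P'$ list the factors of all nonzero products used for the $\lambda_j$, together with the part of each $P_k$ of degree less than $q$. This gives the decomposition and property 3.

If $\deg P_k<q$, then $G_k=0$. So $\nu$ vanishes on the $k$th standard basis vector, and row $k$ of $E$ is zero. We may then let $\chi_k$ select $P_k$, which proves property 4. ∎

### 3.3.3 Moving the Input

Return to the map $P$ of Theorem 5. Starting from $P^{(p)}=P$, apply Lemma 4 for $q=p,p-1,\dots,1$ to obtain

$$P^{(q)}=E^{(q)}U^{(q)}+\chi^{(q)}\circ P^{(q-1)}.\tag{5}$$

The map $P^{(0)}$ is constant. Each $P^{(q)}$ has $s_q\le(2s)^C$ coordinates.

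List the vectors $v^*_{l,a}$ and $b_i$ from all $p$ steps as $w_1,\dots,w_m\in K$. Keep repetitions, and include a zero vector so that the list is not empty. Then $m\le(2s)^C$. For $x\in K$ put

$$h=\frac{\gamma}{2m},\qquad z(t)=x+h\sum_{a=1}^mt_aw_a.$$

Let $t^*$ be uniform in $[-1,1]^m$, and let $u=z(t^*)-x$. The distribution of $u$ does not depend on $x$.

Let $A_q(t)$ be the $m\times s_q$ matrix with entries $\partial P^{(q)}_k(z(t))/\partial t_a$. Let $\Omega_q$ list all minors of $A_q$ whose size is the largest rank of $A_q$. Its degree is at most $\Delta=p\max_qs_q$.

Apply Lemma 3 to each $\Omega_q$ with failure probability $\eta/p$, and set $\rho=\eta/(6pm^2\Delta^3)$. With probability at least $1-\eta$, on the ball

$$D=\{t:|t-t^*|\le\rho\}$$

each $|\Omega_q|$ is positive and varies by at most a factor of $3$. We assume this event from now on. Each $A_q$ then has constant rank on $D$. Also $z(D)\subseteq B(x,\gamma)$, because $D\subseteq[-2,2]^m$.

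**Lemma 5 (Absorbing an Error).** There is $\Gamma\le(2s/\eta)^C$ with the following property. Suppose that $t_0\in D$ and $e\in\mathbb R^{s_q}$ satisfy

$$|t_0-t^*|+\Gamma\gamma^{-q}|e|<\rho.$$

Then there is $t_1\in D$ with $|t_1-t_0|\le\Gamma\gamma^{-q}|e|$ and

$$P^{(q)}(z(t_1))=P^{(q)}(z(t_0))+E^{(q)}e.$$

*Proof.* Write $A=A_q$ and $E=E^{(q)}$, and use $\kappa,\mathcal I,W,N$ from step $q$. We first prove

$$|E^{\mathsf T}\lambda|\le\Gamma\gamma^{-q}|A(\bar t)\lambda|\qquad\text{for all }\bar t\in D,\ \lambda\in\mathbb R^{s_q}.\tag{6}$$

Multiply $A$ on both sides by constant orthogonal matrices so that $A(\bar t)$ is diagonal. By the Cauchy–Binet formula this preserves $|\Omega_q(t)|$. One minor $f$ now has $|f(\bar t)|=|\Omega_q(\bar t)|$, so every minor of that size is bounded by $3|f(\bar t)|$ on $D$.

For $\alpha\in\mathcal I$, let $\partial_\alpha$ be the mixed derivative in the $q-1$ coordinates of $t$ that correspond to the vectors of $v^*_\alpha$. Apply Lemma 2, Lemma 1 on $D$, and (4) with $L=4\Delta^2/\rho$. Then undo the orthogonal changes. We obtain a smooth $\lambda(t)$, with $\lambda(\bar t)=\lambda$, such that for all $\alpha$,

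$$\Big|\partial_\alpha\big(A(t)\lambda(t)\big)\big|_{t=\bar t}\Big|\le(2s/\eta)^C\,|A(\bar t)\lambda|.\tag{7}$$

By the product rule, the vector on the left is

$$(\partial_\alpha A)\lambda+y_\alpha.$$

Here $y_\alpha$ is a combination of columns of the matrices $\partial_\beta A(\bar t)$, where $\beta$ is obtained from $\alpha$ by leaving at least one position empty.

As $\alpha$ varies, there are $(\kappa+1)^{q-1}-\kappa^{q-1}$ such partial tuples $\beta$. Since $\kappa=2qs_q$, all the $y_\alpha$ lie in a space of dimension at most

$$s_q\left((\kappa+1)^{q-1}-\kappa^{q-1}\right)\le s_q\kappa^{q-1}\left(e^{1/(2s_q)}-1\right)<\kappa^{q-1}=|\mathcal I|.$$

Hence $\sum a_\alpha y_\alpha=0$ for some numbers with $\max|a_\alpha|=1$. Combining the inequalities (7) gives

$$\Big|\sum_\alpha a_\alpha(\partial_\alpha A)\lambda\Big|\le(2s/\eta)^C|A(\bar t)\lambda|.$$

In the row corresponding to $b_i$, the vector $(\partial_\alpha A)\lambda$ has entry $h^qG_\lambda(v^*_\alpha,b_i)$. The left side is therefore at least $h^qN(c)$, where $c_\alpha=a_\alpha\lambda$. Apply property 2 of Lemma 4 at an index with $|a_\alpha|=1$. Since $h=\gamma/(2m)$, this proves (6).

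By (6) and duality, for each $t\in D$ the equation $A(t)^{\mathsf T}\xi=Ee$ has a solution with $|\xi|\le\Gamma\gamma^{-q}|e|$. Its shortest solution $\xi(t)$ is smooth in $t$, because $A$ has constant rank on $D$.

Follow the vector field $\xi$ from $t_0$ for one unit of time. The hypothesis on $e$ keeps the trajectory in the interior of $D$. Along it, $P^{(q)}(z(t))$ has constant velocity $Ee$. Let $t_1$ be its endpoint. ∎

### 3.3.4 Combining the Degrees

*Proof of Theorem 5.* Let $U=(U^{(1)},\dots,U^{(p)})$. For $y=(y^{(1)},\dots,y^{(p)})$ define

$$\psi^{(0)}=P^{(0)},\qquad\psi^{(q)}(y)=E^{(q)}y^{(q)}+\chi^{(q)}\big(\psi^{(q-1)}(y)\big),\qquad\psi=\psi^{(p)}.$$

Equation (5) gives $P=\psi\circ U$. By property 4 of Lemma 4 and induction, each coordinate of $\psi^{(q)}$ has degree at most that of the same coordinate of $P^{(q)}$. Thus $\deg\psi\le p$.

Suppose that $y$ differs from $U(z(t^*))$ by at most $\delta$ in each coordinate. We construct points $t_0=t^*,t_1,\dots,t_p\in D$ with

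$$\psi^{(q)}(y)=P^{(q)}(z(t_q)).\tag{8}$$

Put $\epsilon_q=\delta+\gamma|t_q-t^*|$. Equation (8) holds for $q=0$. If it holds for $q-1$, then (5) gives

$$\psi^{(q)}(y)=P^{(q)}(z(t_{q-1}))+E^{(q)}e,\qquad e=y^{(q)}-U^{(q)}(z(t_{q-1})).$$

By homogeneity and Lemma 1, each feature is $C$-Lipschitz on $2K$. Also $\|z(t)-z(t^*)\|\le\gamma|t-t^*|$. Therefore $|e|\le Cs_q\epsilon_{q-1}$.

As long as its hypothesis holds, Lemma 5 supplies $t_q$ satisfying (8), with

$$\epsilon_q\le\epsilon_{q-1}+\Gamma\gamma^{1-q}|e|\le\Gamma'\gamma^{1-q}\epsilon_{q-1},\qquad1\le\Gamma'\le(2s/\eta)^C.$$

At every step the right side is at most $(\Gamma')^p\gamma^{-p(p-1)/2}\delta$. This is less than $\gamma\rho$ once $C_0$ is large enough. That inequality also verifies the hypothesis of Lemma 5, so the induction continues to $q=p$.

We conclude that $\psi(y)=P(z(t_p))$ with $z(t_p)\in B(x,\gamma)$. Finally, add zero features, ignored by $\psi$, until there are exactly $M$. ∎

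## 3.4 Proof of the Upper Bound

We first count bounded polynomials up to rounding.

**Lemma 6 (Rounding the Features).** Let $x_1,\dots,x_n\in K$ and $\epsilon>0$. There is a set $\mathcal N\subset\mathbb R^n$ with

$$\log|\mathcal N|\le CT^2d^{\,p-1}/\epsilon^2$$

having the following property. For every polynomial $f$ of degree at most $p$ bounded by $2^p$ on $K$, some $a\in\mathcal N$ satisfies $\sum_i(f(x_i)-a_i)^2\le n\epsilon^2$.

*Proof.* Write $f(x)=f(0)+\sum_{q=1}^pf_q(x,\dots,x)$ with $f_q$ symmetric and multilinear. Lemma 1 at the origin shows that $|f_q|\le C$ on $K^q$.

Use the coordinates of John's theorem, and let $\xi_1,\dots,\xi_{q-1}$ be independent copies of its random vector. Put $\omega_i=\prod_{l<q}\langle\xi_l,x_i\rangle$. Then $\mathbb E\,\omega_i^2=|x_i|^{2(q-1)}\le d^{q-1}$, and

$$\sum_ig_if_q(x_i,\dots,x_i)=\mathbb E_\xi\,f_q\Big(\xi_1,\dots,\xi_{q-1},\sum_ig_i\omega_ix_i\Big)\le C\,\mathbb E_\xi\Big\|\sum_ig_i\omega_ix_i\Big\|.$$

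The last expression does not depend on $f$. By Definition 3, its expectation over the Gaussians $g_i$ is at most $CT\sqrt{nd^{q-1}}$. The constant term contributes at most $2^p\sqrt n$. Hence

$$\mathbb E\sup_f\sum_ig_if(x_i)\le CT\sqrt{nd^{\,p-1}}.$$

Apply Sudakov's inequality with radius $\epsilon\sqrt n$. ∎

*Proof of Theorem 6.* Let $x_1,\dots,x_n$ be $\gamma$-shattered, and assume $n>10\,\mathrm{VCdim}(\mathcal H_M)$. Take $\delta$ from Theorem 5 with $\eta=1/20$. Take $\mathcal N$ from Lemma 6 with $\epsilon=\delta/\sqrt{20M}$.

Fix a labeling and a set $P^{-1}(F)$ that realizes it with margin $\gamma$. Factor $P=\psi\circ U$. By averaging, there is one value of $u$ for which (2) holds at all but $n/20$ of the points.

Each polynomial $x\mapsto U_j(x+u)$ is bounded by $2^p$ on $K$. Replace its vector of values by a member of $\mathcal N$. This produces points $y_1,\dots,y_n\in\mathbb R^M$. For each $j$, at most $n\epsilon^2/\delta^2=n/(20M)$ values change by more than $\delta$.

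Consequently $\psi(y_i)\in P(B(x_i,\gamma))$ for all but $n/10$ indices. At those indices, the margin implies that $\psi^{-1}(F)\in\mathcal H_M$ gives $y_i$ the label of $x_i$.

The labeling is therefore determined by three choices:

- The sequence $(y_i)$, which has at most $|\mathcal N|^M$ possibilities.
- A labeling of that sequence by $\mathcal H_M$, which has at most $2^{0.47n}$ possibilities by Theorem 2 and (1).
- At most $n/10$ labels to be flipped, which gives at most $2^{0.47n}$ possibilities.

Thus $2^{0.06n}\le|\mathcal N|^M$, and

$$n\le CM^2T^2d^{\,p-1}/\delta^2.$$

Substituting the values of $M$ and $\delta$ proves the theorem. ∎

## 3.5 Lower Bound and Tightness

**Theorem 7 (Lower Bound).** For each $p\ge2$ there are $c_p,\gamma_p>0$ with the following property. For $d\ge1600p$, $\gamma\le\gamma_p$, and any $\ell_q$ norm with $2\le q\le\infty$, the sets $\{P>0\}$ with $\deg P\le p$ have $\mathrm{VC}_\gamma\ge c_pd^{\,p-1}$.

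*Proof.* Put $m=\lfloor d/p\rfloor$ and $n=m^{p-1}$. Use $p$ blocks $x^1,\dots,x^p$ of $m$ coordinates each, ignoring the rest. Choose independent uniform blocks $x_i^l\in\{\pm m^{-1/2}\}^m$ and independent uniform signs $\sigma_i$. Let

$$P(x)=\sum_{i=1}^n\sigma_i\prod_{l=1}^p\langle x_i^l,x^l\rangle.$$

We have $\mathbb E(P(x_i)-\sigma_i)^2\le1/m$. Call $i$ *bad* if $\sigma_iP(x_i)<1/2$. This has probability at most $4/m\le1/400$. So with probability at least $3/4$, at most $n/100$ indices are bad.

Next fix $x$ with blocks of unit length. The summands $X_i$ of $P(x)$ are independent and symmetric. Khintchine's inequality gives

$$\mathbb EX_i^{2j}\le((2j-1)!!)^p\,m^{-jp}.$$

Put $\theta=m/2^p$. For $1\le j\le m$, the bounds $((2j-1)!!)^2\le(2j)!$ and $(2j-1)!!\le(2m)^{j-1}$ imply

$$\frac{\theta^{2j}\,\mathbb EX_i^{2j}}{(2j)!}\le2^{-j}m^{2-p}.$$

The multinomial expansion now gives

$$\frac{\theta^{2m}\,\mathbb EP(x)^{2m}}{(2m)!}\le(1+m^{2-p})^n\le e^m,$$

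and hence $\mathbb EP(x)^{2m}\le(2^{p+2})^{2m}$.

Take a $1/(2p)$-net of each of the $p$ unit spheres. Their product has at most $(4p+1)^{mp}$ points. By multilinearity, the maximum of $|P|$ on the product of spheres is at most twice its maximum on the product of nets. A union bound shows that this maximum is at most $C$ with probability at least $3/4$.

When both events hold, $P$ is $C$-Lipschitz wherever all blocks have length at most $2$. It therefore has sign $\sigma_i$ on a Euclidean ball of radius $1/C$ about each $x_i$ that is not bad.

Fix the $x_i$ so that both events hold for at least half of the sign vectors. By (1), one set of bad indices is shared by at least $2^{0.919n-1}$ of these vectors. They induce at least $2^{0.909n-1}>2^{0.47n}$ labelings of the other points. By Theorem 2, these labelings shatter more than $n/10$ points.

Finally, rescale the points to have $\ell_q$ norm $1$. Their $pm$ coordinates have equal absolute values. In those coordinates, a perturbation of relative $\ell_q$ size $\gamma$ has relative Euclidean size at most $\gamma$. The margin therefore depends only on $p$. ∎

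**Corollary 1 (Tight Bound).** Fix $p\ge2$, $\gamma\in(0,1]$, and a family $\mathcal F$ of rules on $\mathbb R^s$ that is definable in an o-minimal expansion of the real field. For each fixed $q\in[2,\infty)$, in the $\ell_q$ norm,

$$\mathrm{VC}_\gamma(\mathcal H_d)=O(d^{\,p-1}).$$

In the $\ell_\infty$ norm the bound is $O(d^{\,p-1}\log d)$. If $\mathcal F$ contains a half-space and $\gamma\le\gamma_p$, then $\mathrm{VC}_\gamma(\mathcal H_d)=\Omega(d^{\,p-1})$ in all of these norms.

*Proof.* The family $\mathcal H_M$ is definable and does not depend on $d$. Apply Theorems 4, 6, and 7. ∎

## 3.6 Lower Bound for Inflated Polynomials with a Margin

Membership in an inflated polynomial depends on the polynomial throughout a ball, so Theorem 6 does not apply to it. We show that its conclusion fails as well. The proof stores bits in real coefficients, a standard device in VC lower bounds [11].

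**Theorem 8 (Inflated Polynomials).** Let $p\ge4$, $d\ge p+5$, and $\gamma=1/\sqrt{32(p+1)}$. In the Euclidean norm on $\mathbb R^{d+1}$,

$$\mathrm{VC}_\gamma(\mathcal M_p)\ge\left\lfloor\frac{d-1}{p+4}\right\rfloor^{p+1}.$$

*Proof.* Put $m=\lfloor(d-1)/(p+4)\rfloor$. We use *visible* variables $x^1,\dots,x^p,\iota\in\mathbb R^m$ and *hidden* variables $w,y,y'\in\mathbb R^m$, $\tau\in\mathbb R$. Let $Z$ be the finite set on which each visible block is a standard basis vector, all unused variables are zero, and

$$w\in\{0,1\}^m,\quad\langle\iota,w\rangle=1,\quad\tau=\sum_j2^{j-1}w_j,\quad y=\tau x^1,\quad y'=\tau y.$$

All of these conditions are given by equations of degree at most two. Their sum of squares is a quartic $Q\ge0$ with zero set $Z$.

A visible part corresponds to a pair $(a,j)\in\{1,\dots,m\}^p\times\{1,\dots,m\}$. Given labels $\sigma(a,j)\in\{0,1\}$, put $\theta_a=\sum_j2^{j-1}\sigma(a,j)$ and

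$$R=\sum_a\left(y'_{a_1}-2\theta_ay_{a_1}+(\theta_a^2-\tfrac12)x^1_{a_1}\right)x^2_{a_2}\cdots x^p_{a_p}.$$

This polynomial has degree $p$. At a point of $Z$ with visible part $(a,j)$, its value is $(\tau-\theta_a)^2-\tfrac12$. If $\sigma(a,j)=1$, it is negative at one such point. If $\sigma(a,j)=0$, it is positive at all of them, because they have $w_j=1$.

Rescale the visible coordinates by $1/\sqrt{p+1}$. Distinct visible parts are then at distance at least $\beta=\sqrt{2/(p+1)}=8\gamma$. Shrink the hidden coordinates until every hidden part in $Z$ has length at most $\beta/8$. Let $z_{a,j}$ be the unit vector with visible part $(a,j)$ and all other coordinates zero.

Take $P=L^2Q+LR$ for large $L$, and inflate its graph by radius $\beta/2$.

If $\sigma(a,j)=1$, then $P$ is negative at a point within $\beta/8$ of $z_{a,j}$. It is positive at $z_{a,j}$, since $Q(z_{a,j})>0$. So the graph passes within $\beta/8$ of $(z_{a,j},0)$, and the inflation contains the ball of radius $\gamma$ about that point.

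If $\sigma(a,j)=0$, then $R>0$ at every zero of $Q$ within $3\beta/4$ of $z_{a,j}$. By compactness, $P>1$ on that whole ball for large $L$. So the graph is at distance at least $3\beta/4>\beta/2+\gamma$ from $(z_{a,j},0)$.

The $m^{p+1}$ points $(z_{a,j},0)$ are therefore $\gamma$-shattered. ∎

# Chapter 4. Applications

Throughout this chapter, $p$ is fixed and the data satisfy the margin assumption of Theorem 1.

## 4.1 Semialgebraic Set Learnability

Fix any Boolean formula in the signs of $s$ polynomials of degree at most $p$. In dimension $M$, each sign is a linear threshold function of $\binom{M+p}{p}$ coefficients. Applying Theorem 2 to each sign shows that $\mathrm{VCdim}(\mathcal H_M)\le(2s)^C$. By Theorems 1 and 6, a sample of size

$$\tilde O\!\left(\frac{(2s/\gamma)^C\,T^2d^{\,p-1}+\log(1/\zeta)}{\varepsilon}\right)$$

suffices. Only the set itself needs a margin. The individual polynomials may vanish at the data.

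This covers deciding whether a point lies above or below a polynomial graph, when the data avoid its inflation by radius $\gamma$. The same holds for a spline whose pieces are specified by a fixed number of polynomial inequalities.

Theorem 8 distinguishes this task from deciding whether a point lies inside the inflation. For $p\ge4$ and a small constant Euclidean margin, the first task has dimension $O(d^{\,p-1})$, while the second has dimension $\Omega(d^{\,p+1})$.

## 4.2 A Circuit Argument with a Margin

Suppose that the rule has $k$ real parameters and is evaluated with $\ell$ simple operations. For fixed $s$, Theorem 3 applied in dimension $d$ multiplies $\ell$ by a parameter count of order $d^p$.

In dimension $M$, the polynomials add only $(2s)^C$ parameters and operations. With $S=(2s)^C$, Theorems 3 and 6 give

$$\mathrm{VC}_\gamma(\mathcal H_d)\le40(k+S)(\ell+S)+\frac{S\,T^2d^{\,p-1}}{\gamma^{\,p^2-p+2}}.$$

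The exponent of $d$ has dropped by one, and $d$ no longer multiplies the length of the computation.

## 4.3 Gaussian Mixture Classification

Comparing two Gaussian mixture densities with $s$ components in total amounts to testing

$$\sum_{k=1}^s\pm\,e^{P_k(x)}>0,$$

where the $P_k$ are quadratic. Without a margin, two components already give VC-dimension of order $d^2$.

The rule is definable with the exponential function. For fixed $s$ and $\gamma$, Corollary 1 therefore gives $\mathrm{VC}_\gamma=O(d)$ for a Euclidean margin and $O(d\log d)$ for an $\ell_\infty$ margin. No assumption on the means, weights, or conditioning of the covariances is needed.

# Chapter 5. Conclusion

We have shown that every polynomial map of fixed degree can be evaluated stably through bounded features, whose number and precision do not depend on the dimension or the norm. For a fixed definable family of rules on boundedly many polynomials of degree $p$, a constant Euclidean margin therefore gives VC-dimension $O(d^{\,p-1})$, and this order is attained. Inflated polynomials of degree at least four do not share this saving. Our argument leaves open the best dependence on $s$ and $\gamma$ for general rules.
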